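# Optimal Inapproximability of Penalization Weights for Constrained Optimizations on Gibbs Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs solver for a penalized binary optimization problem returns feasible points with probability $\eta$ only once the penalization weight reaches a value $M^*_\eta$. Alessandroni *et al.* showed that approximating $M^*_\eta$ is NP-hard and gave an elementary upper bound $M_{\ell_1}$. Here we determine how hard the approximation is. If each of $n$ variables enters at most $d$ sparse constraints, then $M^*_\eta$ lies between roughly $\ln n/(d\beta)$ and $M_{\ell_1}$. For every $d\ge3$ and every inverse temperature $\beta$, we prove that it is NP-hard to tell the two ends of this range apart, even with zero objective and a single known feasible point. We also obtain the optimal polynomial-time approximation ratio, including its leading constant. Exponential precision is #P-hard already at fixed temperature and fixed $\eta$. Finally, we give a strategy for one-hot, permutation and budget constraints whose overshoot is controlled by the effect of one bit flip on the objective. For disjoint cardinality constraints its error is optimal unless P = NP.

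---

Annealers and related devices accept quadratic unconstrained binary optimization (QUBO) problems. Constraints reach them as penalty terms multiplied by a weight $M$. A small weight lets infeasible strings dominate the output, while a large one costs precision and slows the solver. One would therefore like to compute the smallest sufficient weight before the solver is run.

For exact solvers this task is NP-hard [2]; the case of one cardinality constraint is studied in Ref. [3]. Practical weights are obtained from relaxations [2] or from single-flip changes of the objective [4, 5]. Alessandroni *et al.* [1] formulated the problem for Gibbs solvers. They proved that constant additive error is NP-hard and that exponentially small error is #P-hard [1, Theorem 2]. They also gave a closed-form sufficient weight $M_{\ell_1}$, and an algorithm whose output is sufficient [1, Theorem 3] and much smaller in their benchmarks.

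These results leave a wide gap. The reductions use an inverse temperature, or equivalently couplings, growing with the system size $n$. The two cases of the NP-hardness reduction are guaranteed to differ only by a fraction $O(1/n)$ of $M_{\ell_1}$, and rescaling does not change this fraction. The guarantee for the algorithm does not bound its distance from the optimum.

In this work, we raise the hard fraction from $O(1/n)$ to $1-\epsilon$. The result holds at every temperature and for sparse constraints with unit coefficients, and both sides of the gap match bounds valid for all such instances. We then identify a property of the constraints under which the optimal weight can be located accurately for any objective. All three benchmark families of Ref. [1] have this property.

## Results

We first state the hardness results, whose proofs are in the appendices. We then describe the strategy, prove its guarantee, and turn to specific constraint families.

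### A. The Big-$M$ problem and its optimal hardness

Following Ref. [1], we minimize $E^{(o)}(x)=x^tQx$ over $\mathcal F=\{x\in\{0,1\}^n: Ax=b\}$. Here $Q$ is symmetric, $A$ and $b$ are integral, and $\emptyset\ne\mathcal F\ne\{0,1\}^n$. The objective is *linear* if $Q$ is diagonal. The penalty is $E^{(p)}(x)=\|Ax-b\|^2$, and $n_{\rm pen}(v)$ is the number of strings with penalty $v$. A Gibbs solver outputs $x$ with probability proportional to $e^{-\beta(E^{(o)}(x)+ME^{(p)}(x))}$.

Let $Z_M$ be the sum of these weights and $Z_{\mathcal F}$ its feasible part. The output is feasible with probability $1/(1+R(M))$, where

$$R(M)=\frac{Z_M}{Z_{\mathcal F}}-1=\frac1{Z_{\mathcal F}}\sum_{x\notin\mathcal F}e^{-\beta E^{(o)}(x)-\beta ME^{(p)}(x)}. \tag{1}$$

Throughout, $\eta\in(0,1)$ is fixed, $\theta=\eta/(1-\eta)$, and all input numbers are rational. A weight gives an *$\eta$-reformulation* if the feasibility probability is at least $\eta$. The function $R$ decreases strictly and continuously from $\infty$ to $0$ on $\mathbb R$. The least such weight $M^*_\eta$ is thus the solution of $R(M)=1/\theta$. By [1, Appendix E],

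$$M^*_\eta\le M_{\ell_1}:=\|Q\|_{\ell_1}+\beta^{-1}\bigl(n\ln2-\ln(1-\eta)\bigr), \tag{2}$$

where $\|Q\|_{\ell_1}=\sum_{i,j}|Q_{ij}|$.

**Definition.** An instance is *$(d,k)$-sparse* if $A$ has entries in $\{0,\pm1\}$, between $1$ and $d$ nonzero entries per column, and at most $k$ per row. The *sensitivity* $L$ is the largest absolute change of $E^{(o)}$ under a single bit flip.

Our main result is the following.

**Theorem 1 (Hardness of the full range).** *Fix $d\ge3$ and $\epsilon\in(0,1)$. There are constants $k$ and $C$, depending only on $d,\epsilon,\eta$, such that the following holds for every $\beta>0$.*

*(a) Every $(d,k)$-sparse instance satisfies*

$$\frac{\ln n}{d\beta}-C\Bigl(L+\frac1\beta\Bigr)\le M^*_\eta\le M_{\ell_1}.$$

*(b) For every prescribed $L\ge0$, it is NP-hard to distinguish $(d,k)$-sparse instances with*

$$M^*_\eta\le\frac{\ln n}{d\beta}+C\Bigl(L+\frac1\beta\Bigr)\qquad\text{from those with}\qquad M^*_\eta\ge(1-\epsilon)M_{\ell_1}.$$

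*The hard instances have $\mathcal F=\{0\}$ and a linear objective with sensitivity $L$ and $\|Q\|_{\ell_1}\ge Ln/C$. In the second case, the weight $(1-\epsilon)M_{\ell_1}$ gives feasibility probability at most $2^{-\epsilon n/2}/(1-\eta)$.*

Since $\beta$ and $L$ are arbitrary, both terms of Eq. (2) are needed in full. The choice $L=0$ gives hardness with $Q=0$.

The reduction builds a system with a global switch, which feasibility forces to be off. If a given formula is satisfiable, turning the switch on costs one unit of penalty and releases almost $n$ bits of entropy. If the formula is far from satisfiable, every deviation from $0$ is penalized in proportion to its size.

On unrestricted instances even the sign of $M^*_\eta$ is hard to determine [1]. On large sparse instances with bounded $\beta L$ it is positive, and one can ask for the best approximation ratio. Set

$$M_{\rm flip}=\frac{n\ln(1+e^{\beta L})-\ln(1-\eta)}{\beta},\qquad \alpha_n=d\,\ln(1+e^{\beta L})\,\frac{n}{\ln n}.$$

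**Theorem 2 (Optimal ratio).** *Fix $d\ge3$, $\beta>0$ and $L\ge0$, and consider $(d,k)$-sparse instances of sensitivity at most $L$. For every fixed $k$,*

$$M^*_\eta\le M_{\rm flip}\le(1+o(1))\,\alpha_nM^*_\eta .$$

*For every $\epsilon\in(0,1)$ there is a $k$ for which it is NP-hard to find $M$ with $M^*_\eta\le M\le(1-\epsilon)\alpha_nM^*_\eta$.*

For $Q=0$ we have $M_{\rm flip}=M_{\ell_1}$. The direct bound is then an asymptotically optimal approximation algorithm, with ratio $dn/\log_2n$. Both theorems are proved in Appendix A.

The algorithm of Ref. [1] is efficient under three assumptions: polynomially bounded entries, efficient uniform sampling from $\mathcal F$, and efficient evaluation of $n_{\rm pen}$. The instances above meet the first two. A gap of the same order persists under all three (Appendix B).

**Theorem 3.** *Fix $\beta>0$. For some constant $C$, it is NP-hard to distinguish $M^*_\eta\le\beta^{-1}\ln n+C$ from $M^*_\eta\ge M_{\ell_1}/C$. This holds on $(2,3)$-sparse instances with integral $Q$, $L\le C$, $\mathcal F=\{0\}$, and $n_{\rm pen}$ computable in polynomial time.*

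The #P-hardness proof of Ref. [1] varies $\eta$ and takes $\beta$ linear in $n$. Neither is necessary (Appendix C).

**Theorem 4.** *Fix $\beta>0$ and $a>0$. Computing $M^*_\eta$ to additive error $2^{-n^a}$ is #P-hard under Turing reductions, even if $Q=0$ and $A$ is a $0/1$ matrix with at most two ones per column.*

### B. A Big-$M$ strategy with a two-sided guarantee

The instances of Theorems 1–3 can contain strings that have penalty one and lie far from $\mathcal F$. The following property excludes this.

**Definition.** The constraints are *$\rho$-repairable* if, for every attained penalty $v$, a uniform string of penalty $v$ can be coupled with a uniform feasible string so that their Hamming distance is always at most $\rho v$.

Let $M^0$ be the optimal weight for the same constraints with zero objective. The strategy adds to $M^0$ a single-flip term of the kind used for exact solvers [4, 5].

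> **Algorithm 1.** Input: $Q,\beta,\eta,\rho$ and $n_{\rm pen}$.
>
> 1. Compute $L=\max_i\max_x|Q_{ii}+2\sum_{j\ne i}Q_{ij}x_j|$.
> 2. Find the root $M^0$ of $\sum_{v\ge1}n_{\rm pen}(v)e^{-\beta Mv}=n_{\rm pen}(0)/\theta$.
> 3. Return $M^0+\rho L$.

**Theorem 5.** *(a) For $\rho$-repairable constraints, every objective and every $\beta>0$,*

$$|M^*_\eta-M^0|\le\rho L .$$

*Hence Algorithm 1 gives an $\eta$-reformulation and exceeds $M^*_\eta$ by at most $2\rho L$.*

*(b) For fixed $\beta>0$ and $\epsilon\in(0,1)$, approximating $M^*_\eta$ within $(1-\epsilon)L$ is NP-hard, even for the $1$-repairable constraints that set some of the bits to zero.*

*Proof of (a).* Let $W_v$ be the mean of $e^{-\beta E^{(o)}}$ over the strings of penalty $v$. The objective values of two coupled strings differ by at most $\rho Lv$. Taking expectations gives

$$e^{-\beta\rho Lv}\le W_v/W_0\le e^{\beta\rho Lv}.$$

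Equation (1) reads

$$R(M)=\sum_{v\ge1}\frac{n_{\rm pen}(v)}{n_{\rm pen}(0)}\frac{W_v}{W_0}e^{-\beta Mv}.$$

With $R^0$ denoting the same function for $Q=0$, we obtain $R^0(M+\rho L)\le R(M)\le R^0(M-\rho L)$. Therefore $R(M^0+\rho L)\le1/\theta\le R(M^0-\rho L)$, and monotonicity gives the claim. ∎

Part (b) is proved in Appendix B. We add three comments.

(i) Step 1 takes $O(n^2)$ operations, because the inner maximum is attained by selecting all positive or all negative $Q_{ij}$. Step 2 is a bisection that does not involve $Q$. No semidefinite program and no sampling from $\mathcal F$ are needed.

(ii) The algorithm of Ref. [1] can overshoot by order $nL$ on $1$-repairable constraints. Take $n/2$ one-hot pairs and $E^{(o)}(x)=\sum_ix_i$, so that $L=1$. Any lower bound on this objective is at most $0$. With exact spectral weights, that algorithm's bound on the feasible mass is then at most $|\mathcal F|e^{-\beta n/2}$, and its bound on the infeasible mass is at least $\frac n2|\mathcal F|e^{-\beta M}$. It returns at least $n/2+\beta^{-1}\ln(\theta n/2)$. At fixed $\beta$, Algorithm 1 returns $\beta^{-1}\ln n+O(1)$.

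(iii) Reference [1] also allows an energy threshold $E_f$. The probability of $E^{(o)}\le E_f$ conditioned on feasibility does not depend on $M$. Given a lower bound $\pi>\eta$ on it, running Algorithm 1 with target $\eta/\pi$ gives a sufficient weight for this variant.

### C. Application to the benchmark problems

**Proposition 6.** *The following constraints are $\rho$-repairable.*

1. *Cardinality constraints on disjoint sets of bits, as in multiway number partitioning, with $\rho=1$.*
2. *Permutation-matrix constraints, as in the traveling salesman problem, with $\rho=3/2$.*
3. *A constraint fixing the sum of several $w$-bit integers, as in portfolio optimization, with $\rho=w$.*

*Proof.* 1. Condition on the residual $r=Ax-b$. Order the bits of the $j$th set uniformly at random. Set the first $b_j+r_j$ of them to one in the first string, and the first $b_j$ in the second. Unconstrained bits receive the same uniform values in both. The distance is $\sum_j|r_j|\le v$.

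2. Let $x$ be an $m\times m$ binary matrix with $|x|$ ones. Let $e_+$ and $e_-$ be the total excess and deficit of its row and column sums. Then $e_++e_-\le v$ and $e_+-e_-=2(|x|-m)$. Deleting some $t\le e_+$ ones leaves a partial permutation matrix, which $m-|x|+t$ insertions complete. The number of flips is

$$2t-\tfrac12(e_+-e_-)\le\tfrac32e_++\tfrac12e_-\le\tfrac32v.$$

Take $x$ uniform with penalty $v$, and apply the same uniform row permutation to $x$ and to its repair. Both marginals are then uniform.

3. Efron's theorem [6] states that independent log-concave integer variables, conditioned on their sum, increase stochastically with that sum. Uniform variables on $\{0,\dots,2^w-1\}$ are log-concave. By Strassen's theorem [7], the uniform laws with residuals $r$ and $0$ therefore have a coordinatewise ordered coupling. At most $|r|\le v$ of the integers differ, and each has $w$ bits. ∎

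In the first and third cases, $n_{\rm pen}$ is computed by multiplying generating polynomials, in polynomial time when the entries of $A$ are polynomially bounded. In the second case, the next proposition with $Q=0$ supplies $\max\{0,M^0\}$ to any inverse-polynomial precision in units of $1/\beta$.

### D. Application to linear objectives

The condition $d\ge3$ in Theorem 1 cannot be relaxed unless NP = RP. This follows by combining known tools: a classical product formula for the discrete Gaussian [8, 9], and fully polynomial randomized approximation schemes (FPRAS) for counting perfect matchings. Related partition functions on bounded-degree graphs with fixed parameters were treated in Refs. [10, 11].

**Proposition 7.** *Let the objective be linear, and let $A$ have entries in $\{0,\pm1\}$ with at most two nonzero entries per column. Put $M_+=\max\{0,M^*_\eta\}$. For $\delta\in(0,1]$, a randomized algorithm finds $M\in[M_+,M_++\delta/\beta]$ with probability at least $3/4$, in time polynomial in the input length, $\beta L$ and $1/\delta$.*

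The proof is in Appendix D. In general it uses the FPRAS for arbitrary graphs from the recent preprints [12, 13]. The FPRAS for the permanent [14] suffices if rows can be negated so that no column has two equal nonzero entries. This covers permutation constraints. Theorems 1–5 do not depend on these schemes.

## Discussion

At fixed temperature, the best polynomial-time guarantees depend on the number $d$ of constraints per variable as follows. The ratios refer to bounded $k$ and $L$. The lower bounds assume P ≠ NP, with a large enough constant $L$ for $d\le2$ and a large enough constant $k$ for $d\ge3$.

| | Linear objective | Quadratic objective |
|---|---|---|
| $d=1$ | approximation scheme | additive error $L$, but not $(1-\epsilon)L$ |
| $d=2$ | approximation scheme | ratio $\Theta(n/\log n)$ |
| $d\ge3$ | ratio $(1+o(1))\alpha_n$, but not $(1-\epsilon)\alpha_n$ | same as linear |

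The improvements over $M_{\ell_1}$ observed in Ref. [1] thus cannot extend to all instances. Repairability is one property that makes such improvements provable. Our lower bounds are worst-case statements. We have not shown that the constants $3/2$ and $w$ in Proposition 6 give optimal errors, and our guarantees concern ideal Gibbs solvers only.

## Appendix A: Distinguishing the extreme values of $M^*_\eta$ is NP-hard

We write $|x|$ for the Hamming weight and $V_B(x)$ for the number of nonzero entries of $Bx$. For integral $B$ we have $\|Bx\|^2\ge V_B(x)$. We use three known results.

- **Gap satisfiability** [15]. Consider 3CNF formulas with three distinct variables per clause and five occurrences per variable. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. We call the latter *far*. All formulas may be assumed sufficiently large.
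- **Expanders** (see [16]). For some $\chi>0$ and every $N$, one can construct in polynomial time a bounded-degree multigraph on $[N]$ in which every set $S$ has at least $\chi\min(|S|,N-|S|)$ boundary edges. We discard loops.
- **Harary graphs** [17]. For $2\le r<p$ with $rp$ even, there is an explicit $r$-regular, $r$-connected graph $H_{r,p}$ on $\mathbb Z_p$ containing all edges $\{i,i+1\}$. In particular, every nontrivial cut has at least $r$ edges.

Tying copies of a variable together along a graph goes back to Ref. [18]. A constraint that forbids a switch appears in the ancilla gadget of Ref. [1], and a one-point feasible set appears in Ref. [2]. Our first lemma spreads the switch over an expander.

**Lemma 8 (Robust switch).** *From a formula one can construct a $\{0,\pm1\}$ matrix $B$ acting on strings $\xi=(z_a,t_a,f_a)_{a\in[N]}$, with row and column weights bounded by absolute constants, such that:*

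*(a) if $B\xi=0$ and $t_1=f_1=0$, then $\xi=0$;*

*(b) if the formula is satisfiable, some $\xi$ has $B\xi=0$ and $z_a=t_a+f_a=1$ for all $a$;*

*(c) if the formula is far, then $V_B(\xi)\ge c_0|\xi|$ for all $\xi$, with an absolute constant $c_0>0$.*

*Proof.* Take one index for each variable and two indices $s,s'$ for each clause. There are then at least $N/3$ clauses. The rows of $B$ are

$$\begin{aligned}
z_a-z_{a'}&=0&&\text{for each expander edge }aa',&&\text{(R1)}\\
t_a+f_a-z_a&=0&&\text{for each }a\in[N],&&\text{(R2)}\\
l_1+l_2+l_3-z_s-t_s-t_{s'}&=0&&\text{for each clause.}&&\text{(R3)}
\end{aligned}$$

Here $l_i$ is $t_a$ or $f_a$, according to whether the $i$th literal is variable $a$ or its negation.

For (a), (R2) gives $z_1=0$, (R1) gives $z=0$, and (R2) then gives $\xi=0$. For (b), encode a satisfying assignment in the $t_a$. Choose $t_s+t_{s'}$ to be one less than the number of true literals in the clause, and put $f_a=1-t_a$.

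For (c), let $V=V_B(\xi)$ and $S=\{a:z_a=1\}$. The rows (R2) give $|\xi|\le2|S|+3V$, so it suffices to show $|S|=O(V)$. If $|S|\le N/2$, expansion gives $|S|\le V/\chi$.

Otherwise $N-|S|\le V/\chi$. Call an index *bad* if it lies outside $S$ or violates (R2). There are at most $(1+1/\chi)V$ bad indices, and each is involved in at most five clause rows. A clause whose row holds and involves no bad index is satisfied by the assignment $(t_a)$. Hence $\gamma N/3\le V+5(1+1/\chi)V$, and $|S|\le N=O(V)$. ∎

Next we attach entropy to the switch and reduce the column weight to $d$. For the leading constant in Theorem 2, nonzero strings must also violate at least $d$ rows.

**Lemma 9 (Entropy gadget).** *Fix integers $d,\kappa\ge3$, $1\le h\le\kappa$, and odd $\ell\ge d$. From $B$ one can construct a $(d,2\kappa)$-sparse system $Ax=0$ on $n=\Theta(N)$ bits with $\mathcal F=\{0\}$. It has $N$ marked bits, a special bit $x_\star$, and $G$ disjoint blocks of $\kappa$ bits, where $\kappa G\ge(1-C_0d/\ell)n$ for an absolute constant $C_0$. Moreover:*

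*(a) If the formula is satisfiable, at least $\binom\kappa h^G$ strings have penalty $1$, all marked bits equal to $1$, and $h$ ones in each block.*

*(b) If the formula is far, then $E^{(p)}(x)\ge c|x|$ for all $x$, with $c=c(d,\kappa,h,\ell)>0$. In addition, $E^{(p)}(x)\ge d$ whenever $x\ne0$ and $x_\star=0$.*

*Proof.* **Reservoirs.** Form $\lfloor N/h\rfloor$ disjoint groups of $h$ indices. For each group $I$, take a copy of $H_{d,\ell+1}$ and call one vertex its root. Each other vertex $u$ carries a block of $\kappa$ new bits with sum $Y_u$. An edge $uu'$ avoiding the root gives the row $Y_u-Y_{u'}=0$. Each of the $d$ neighbors $u$ of the root gives a *feed row*

$$Y_u-\sum_{a\in I}z_a=0 .$$

There are $G=\ell\lfloor N/h\rfloor$ blocks, and each block bit lies in $d$ rows.

**Clouds.** Write every row of $B$ $d$ times. A *bundle* is either the $d$ copies of one row or the $d$ feed rows of one reservoir. The variable $\xi_i$ occurs in $o_i$ bundles, where $1\le o_i\le o_{\max}$ for an absolute constant $o_{\max}$.

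Replace its $do_i$ occurrences by distinct bits, which form its *cloud*. Index them by $\mathbb Z_{do_i}$ so that each bundle uses one residue class modulo $o_i$. Add an equality row for each edge of $H_{d-1,do_i}$. This graph exists because $d(d-1)$ is even. Mark one bit in the cloud of each $z_a$.

The resulting matrix $\tilde A$ has $d$ nonzero entries per column and at most $2\kappa$ per row. There are at most $3do_{\max}N$ cloud bits and at least $\ell N/2$ block bits, which gives the bound on $\kappa G$.

**Trigger.** In one copy of the row $t_1+f_1-z_1=0$, delete the entry belonging to $z_1$. Call the affected bit $x_\star$ and the resulting matrix $A$.

If $Ax=0$, all clouds are constant and define a string $\xi$. The unmodified copies give $B\xi=0$, and the modified row gives $t_1=f_1=0$. Thus $\xi=0$ by Lemma 8(a), and all block sums vanish. Hence $\mathcal F=\{0\}$.

For (a), fill the clouds according to Lemma 8(b) and place any $h$ ones in each block. Only the modified row fails, and its residual is $1$.

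For (b), let $x\ne0$ and $V=V_{\tilde A}(x)$. We first show that $V\ge d$. A nonconstant cloud violates at least $d-1$ of its equality rows, so there are three cases.

1. *At least two clouds are nonconstant.* Then $V\ge2(d-1)\ge d$.
2. *Exactly one cloud is nonconstant.* We are done unless all rows other than its equality rows hold. Then the block sums are constant in each reservoir, since removing the root leaves it connected. The $d$ rows of a bundle therefore force equal values on the $d$ bits that the nonconstant cloud contributes to it. This cloud has period $o_i$. Being nonconstant, it changes value at least once per period along the cycle, so $V\ge d$.
3. *All clouds are constant*, with values $\xi$. If $\xi\ne0$, Lemma 8(c) shows that a whole bundle fails. If $\xi=0$, some reservoir has a nonzero block. Assign the value $0$ to its root. All edges leaving $\{u:Y_u>0\}$ give violated rows, and there are at least $d$ of them.

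We next show that $|x|=O(V)$. Define $\xi$ by reading one bit from each cloud. At most $V$ clouds are nonconstant. A row of $B$ violated by $\xi$ either involves such a cloud or has all its copies violated by $x$. So $V_B(\xi)\le(o_{\max}+1)V$, and Lemma 8(c) gives $|\xi|=O(V)$. Hence $O(V)$ clouds contain a one.

A reservoir containing a one either has a violated internal or feed row, or is fed by a cloud containing a one. Each cloud feeds at most one reservoir, so there are $O(V)$ such reservoirs. Clouds and reservoirs have bounded size, and thus $|x|=O(V)$.

Finally, $V_A(x)\ge V-1\ge2V/3$, and $Ax=\tilde Ax$ whenever $x_\star=0$. This proves (b). ∎

A Peierls-type estimate turns part (b) into a bound on the weight.

**Lemma 10.** *Suppose the formula is far, and equip the system of Lemma 9 with a linear objective of sensitivity at most $L$. Then $M^*_\eta\le\frac{\ln n}{d\beta}+C(L+1/\beta)$, with $C$ independent of $n$, $\beta$ and $L$.*

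*Proof.* Join two bits if they share a row. This graph has maximum degree at most $D=2d\kappa$. Identify strings with their supports. Since $b=0$ and the objective is linear, both energies are additive over the connected components of a support. As $Z_{\mathcal F}=1$,

$$1+R(M)\le\prod_\Gamma(1+\omega_\Gamma)\le\exp\sum_\Gamma\omega_\Gamma,\qquad \omega_\Gamma=e^{-\beta E^{(o)}(\Gamma)-\beta ME^{(p)}(\Gamma)},$$

where $\Gamma$ runs over the nonempty connected sets. For $T>0$, take

$$M=\frac{\ln n}{d\beta}+\frac1c\Bigl(L+\frac T\beta\Bigr).$$

From $E^{(o)}(\Gamma)\ge-L|\Gamma|$ and $E^{(p)}(\Gamma)\ge c|\Gamma|$ we get $\omega_\Gamma\le n^{-E^{(p)}(\Gamma)/d}e^{-T|\Gamma|}$.

At most $D^{2s}$ connected sets of size $s$ contain a given bit, since each is traced by a walk around a spanning tree. For sets avoiding the special bit, $n^{-E^{(p)}(\Gamma)/d}\le1/n$, which cancels the $n$ choices of a starting bit. Sets containing the special bit need only one starting bit. Therefore

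$$\sum_\Gamma\omega_\Gamma\le2\sum_{s\ge1}(D^2e^{-T})^s .$$

For a large constant $T=T(D,\eta)$ this is at most $\ln(1/\eta)$, and so $M\ge M^*_\eta$. ∎

*Proof of Theorem 1.* (a) The upper bound is Eq. (2). For the lower bound, flip one bit of a feasible string. The result has penalty between $1$ and $d$, and its objective is larger by at most $L$. Any string arises in at most $k$ ways, because the flipped bit must occur in its first violated row. Thus

$$R(M)\ge\frac nk\,e^{-\beta L-\beta\max(M,dM)} .$$

With $X=\beta^{-1}\ln(\theta n/k)-L$, it follows for all $d$ and $k$ that

$$M^*_\eta\ge\min(X,X/d)\ge\frac{\ln n}{d\beta}-L-\frac{|\ln(\theta/k)|}\beta . \tag{3}$$

(b) Apply Lemma 9 with $\kappa=2h$ and $k=2\kappa$. Since $\binom{2h}h\ge4^h/(2h+1)$, large constants $h$ and $\ell$ ensure $\binom\kappa h^G\ge2^{(1-\epsilon/2)n}$. Let the objective be $-L$ times the sum of the marked bits. Then $\|Q\|_{\ell_1}=LN=\Omega(Ln)$.

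If the formula is far, Lemma 10 gives the first case. If it is satisfiable, Lemma 9(a) gives, at $M=(1-\epsilon)M_{\ell_1}$,

$$R(M)\ge2^{(1-\epsilon/2)n}e^{\beta LN-\beta M}\ge(1-\eta)\,2^{\epsilon n/2}.$$

This yields the stated feasibility probability, and $M^*_\eta>M$ for large $n$. On these instances the two cases are disjoint once $n$ exceeds a constant independent of $\beta$ and $L$. ∎

*Proof of Theorem 2.* Fix $x_0\in\mathcal F$. Every $x$ satisfies $E^{(o)}(x)\ge E^{(o)}(x_0)-L\operatorname{dist}(x,x_0)$. For $M\ge0$ this gives $R(M)\le e^{-\beta M}(1+e^{\beta L})^n$, so $R(M_{\rm flip})\le1-\eta\le1/\theta$. Together with Eq. (3), this proves the upper bound on the ratio, in fact for every $d\ge1$.

For hardness, use Lemma 9 with the objective $-L|x|$. Take $\kappa$ even and choose $h\ge\kappa/2$ maximizing $\binom\kappa he^{\beta Lh}$. The maximum is at least $(1+e^{\beta L})^\kappa/(\kappa+1)$. For large constants $\kappa$ and $\ell$, a satisfiable formula gives

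$$\beta M^*_\eta\ge G\ln\Bigl[\binom\kappa he^{\beta Lh}\Bigr]+\ln\theta\ge(1-\epsilon/2)\,n\ln(1+e^{\beta L})+\ln\theta .$$

For a far formula, Lemma 10 shows that any admissible output satisfies

$$\beta M\le(1-\epsilon+o(1))\,n\ln(1+e^{\beta L}).$$

The output therefore distinguishes the two cases. ∎

## Appendix B: Hardness for simple constraints and quadratic objectives

Both proofs move the matrix $B$ of Lemma 8 into the objective.

*Proof of Theorem 3.* The variables are the $n=3N$ bits of $\xi$. Put $Y_0=0$, $Y_{2a-1}=z_a$ and $Y_{2a}=t_a+f_a$, and impose

$$Y_j-Y_{j-1}=0,\qquad j=1,\dots,2N .$$

This system is $(2,3)$-sparse, with $\mathcal F=\{0\}$. The polynomial $\sum_vn_{\rm pen}(v)q^v$ is computed by multiplying transfer matrices of size at most $3\times3$.

Let $E^{(o)}(\xi)=K\|B\xi\|^2-|\xi|$, with an integer constant $K\ge(1+1/\beta)/c_0$. Then $L=O(1)$ and $M_{\ell_1}=\Theta(N)$.

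If the formula is satisfiable, the string of Lemma 8(b) has penalty $1$ and objective $-2N$. Thus $M^*_\eta\ge2N+\beta^{-1}\ln\theta\ge M_{\ell_1}/C$.

If the formula is far, then $\beta E^{(o)}(\xi)\ge|\xi|$. The sum of $e^{-\beta E^{(o)}}$ over strings with prescribed $(Y_j)$ is at most $\prod_j\binom2{Y_j}e^{-Y_j}\le1$. The residuals lie in $\{-2,\dots,2\}$ and determine $(Y_j)$. For $q=e^{-\beta M}\le1$ we obtain

$$1+R(M)\le(1+2q+2q^4)^{2N}\le e^{8Nq}.$$

Taking $q=\ln(1/\eta)/(8N)$ gives $M^*_\eta\le\beta^{-1}\ln n+C$. ∎

*Proof of Theorem 5(b).* Rescaling the energies reduces to $\beta=1$. Put $\zeta=\epsilon/4$ and

$$H(\xi)=\lambda\bigl(K\|B\xi\|^2-|z|\bigr),\qquad K=\lceil2/c_0\rceil,\quad\lambda=\lceil4/\zeta\rceil .$$

Let $\langle\cdot\rangle$ denote the Gibbs average for $H$, and let $\sigma=2|z|/N-1\in[-1,1]$.

If the formula is far, then $H\ge\lambda|z|$ and $H(0)=0$. Hence $\sigma\le-1+2\zeta$ except with probability at most $8^Ne^{-\lambda\zeta N}\le e^{-N}$. If it is satisfiable, then $H\ge-\lambda|z|$ and the value $-\lambda N$ is attained. Hence $\sigma\ge1-2\zeta$ except with probability at most $e^{-N}$.

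Add $m=\lfloor N/4\rfloor$ bits $y_j$, with the sole constraints $y_j=0$, and set

$$E^{(o)}=H(\xi)-L\,\sigma(\xi)\sum_jy_j ,$$

where the constant $L$ is at least twice the sensitivity of $H$. Flipping $y_j$ changes the objective by at most $L$, with equality at $z=0$. Any other flip changes it by at most $L/2+2Lm/N\le L$. The sensitivity is therefore exactly $L$, and

$$1+R(M)=\bigl\langle(1+e^{-M+L\sigma})^m\bigr\rangle,\qquad(1+e^{-M^0})^m=1/\eta .$$

For each constant $s$, we have $(1+e^{-M^0+s})^m\to\eta^{-e^s}$ as $N\to\infty$. In particular, the integrand is bounded when $M-M^0$ is constant, so the exceptional events contribute $o(1)$.

In the satisfiable case, at $M=M^0+(1-3\zeta)L$,

$$1+R(M)\ge\eta^{-e^{\zeta L}}-o(1)>1/\eta .$$

In the far case, at $M=M^0-(1-3\zeta)L$,

$$1+R(M)\le\eta^{-e^{-\zeta L}}+o(1)<1/\eta .$$

An estimate of $M^*_\eta$ with error $(1-4\zeta)L$ thus exceeds $M^0+\zeta L$ in the first case and is below $M^0-\zeta L$ in the second. ∎

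## Appendix C: #P-hardness at fixed temperature and success probability

*Proof of Theorem 4.* Counting the perfect matchings of a bipartite graph is #P-hard [19], and we may assume that one exists. Use one bit for each of the $s$ edges, and require degree one at every vertex. Then $\mathcal F$ is the set of perfect matchings. The polynomial

$$P(q)=|\mathcal F|^{-1}\sum_xq^{E^{(p)}(x)}$$

has nonnegative coefficients and degree at most $D=4s^2$. It satisfies $P(0)=1$ and $P(1)=2^s/|\mathcal F|$.

Fix $j_0$ with $2^{j_0}\ge1/\eta$. For $j=j_0,\dots,j_0+D$, append $j$ bits, each constrained to be zero. For this instance, $q_j=e^{-\beta M^*_\eta}\in(0,1]$ solves

$$g_j(q):=(1+q)^jP(q)=1/\eta .$$

On $[0,1]$, all derivatives $g_j'$ are bounded by some $\Lambda=2^{\operatorname{poly}(s)}$. Therefore $q_j\ge(1/\eta-1)/\Lambda$. The identity $g_{j+1}(q_j)-g_{j+1}(q_{j+1})=q_j/\eta$ gives $q_j-q_{j+1}\ge q_j/\Lambda$. The $q_j$ are thus separated by some $\Delta=2^{-\operatorname{poly}(s)}$.

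Lagrange interpolation yields

$$P(1)=\sum_j\frac1{\eta(1+q_j)^j}\prod_{i\ne j}\frac{1-q_i}{q_j-q_i}.$$

When each argument moves by at most $\Delta/4$, the partial derivatives of the right-hand side stay bounded by $2^{\operatorname{poly}(s)}$. Polynomially many digits of the $D+1$ optimal weights therefore determine $P(1)$ within $2^{-s-2}$. Distinct possible values of $P(1)$ differ by at least $2^{-s}$, so this determines $|\mathcal F|$.

Appending unconstrained bits does not change $M^*_\eta$. Polynomially many of them make $2^{-n^a}$ smaller than the required error. ∎

## Appendix D: An approximation scheme for two constraints per variable

*Proof of Proposition 7.* Let $M\ge0$ and $q=e^{-\beta M}$. The finite form of Jacobi's triple product identity [8] states that

$$\prod_{j=1}^J(1+q^{2j-1}u)(1+q^{2j-1}u^{-1})=\sum_{r=-J}^J\binom{2J}{J+r}_{q^2}q^{r^2}u^r ,$$

with Gaussian binomial coefficients on the right. Write $[s]=1+q^2+\dots+q^{2(s-1)}$. Since $[s]$ increases and $[s]/s$ does not,

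$$\binom{2J}{J+r}_{q^2}\Big/\binom{2J}{J}_{q^2}=\prod_{i=1}^{|r|}\frac{[J-i+1]}{[J+i]}\in\Bigl[1-\frac{r^2}J,\,1\Bigr].$$

Give each row $2J$ private slack bits: for each $j$, one with coefficient $+1$ and one with coefficient $-1$, both of weight $q^{2j-1}$. Give the original bits the weights $e^{-\beta Q_{ii}}$. As $\mathcal F\ne\emptyset$, every string has penalty at most $4n^2$. For $J\ge4n^2/\tau$, the weighted number of exact solutions of the enlarged system therefore equals $Z_M$ times a known factor, up to relative error $\tau$. The quantity $Z_{\mathcal F}$ is already such a weighted count.

We reduce these counts to perfect matchings by a variant of Tutte's construction [20]. Zero columns factor out. Add a row in which each column with a single nonzero entry receives the opposite entry, and sum over the polynomially many right-hand sides of this row. Every column now has two nonzero entries.

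Call an entry *active* if it is $+1$ and its bit is $1$, or if it is $-1$ and its bit is $0$. Row $j$ prescribes its number $\nu_j$ of active entries. There is no solution if some $\nu_j<0$. Otherwise, create $\nu_j$ slot vertices for row $j$ and represent the columns as follows.

- A column with opposite signs has exactly one active entry. It becomes one vertex, joined to all slots of its two rows.
- A column with equal signs has zero or two active entries. It becomes two adjacent vertices, each joined to all slots of one of its rows.

Each solution corresponds to $\prod_j\nu_j!$ perfect matchings. The matching edge at one vertex of a column determines the value of its bit, so the bit's weight can be placed on those edges. Without columns of the second type the graph is bipartite, and Ref. [14] applies.

For $M\le M_{\ell_1}+1/\beta$, all weights have logarithms polynomial in $n$, $\beta L$ and $1/\tau$. They can thus be scaled and rounded to integers of polynomial length. An edge of integer weight $W$ is simulated by the standard unweighted gadget, which splits the internal vertices of an acyclic digraph with $O(\log W)$ vertices and $W$ source–sink paths. References [12, 13] then give an FPRAS for $Z_M/Z_{\mathcal F}$.

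It remains to locate the weight. For $M<M^*_\eta$ we have $\eta Z_M/Z_{\mathcal F}>1$. For $M\ge M^*_\eta+\delta/(2\beta)$, Eq. (1) gives

$$\eta Z_M/Z_{\mathcal F}\le\eta+(1-\eta)e^{-\delta/2}\le1-(1-\eta)\delta/4 .$$

Estimate this quantity to relative error $(1-\eta)\delta/16$ at all multiples of $\delta/(2\beta)$ in $[0,M_{\ell_1}+\delta/\beta]$, with total failure probability at most $1/4$. Return the first point whose estimate is at most $1-(1-\eta)\delta/8$. No point below $M^*_\eta$ passes this test, and every point at or above $M^*_\eta+\delta/(2\beta)$ does. The output therefore lies in $[M_+,M_++\delta/\beta]$. ∎
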